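\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CN}{\mathcal C_N}
\newcommand{\bt}{\mathbf t}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}\par\smallskip}

\begin{document}

\title{Optimal Geometric Conditions for Sampling Observability\\
of Heat Equations with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-sided observability inequality for the heat equation with
memory observed at finitely many time instants. Call the effective region the
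union of the regions observed at instants where the kernel does not vanish.
Assuming backward uniqueness, Ma, Wang and Zhang proved that the inequality holds
if this region covers the closed domain, and only if it has full measure. They
left open whether full measure suffices. We show that it does not, and we find the
optimal condition: for open observation regions, backward uniqueness implies the
inequality for all continuous, locally integrable kernels if and only if the
effective region is connected and has full measure. For quasi-analytic kernels
and measurable regions, two of which overlap in positive measure, we prove that
the inequality is equivalent to full measure together with backward uniqueness.
On a ball, this equivalence fails in every non-quasi-analytic Denjoy--Carleman
class containing the analytic functions. Finally, for a nonzero analytic kernel,
any measurable regions that cover almost all of the domain give the inequality at
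almost every choice of instants.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$ ($n\ge1$) be a bounded connected open set. We consider
the heat equation with memory
\begin{equation}\label{eq}
\begin{cases}
\partial_ty(t,x)-\Delta y(t,x)+\int_0^tM(t-s)y(s,x)\,ds=0,
   &(t,x)\in(0,\infty)\times\Omega,\\
y(t,x)=0,&(t,x)\in(0,\infty)\times\partial\Omega,\\
y(0,x)=y_0(x),&x\in\Omega,
\end{cases}
\end{equation}
with $y_0\in L^2(\Omega)$, under the following assumption:
\begin{itemize}
\item[$(\mathcal A)$] The kernel $M$ is real-valued and belongs to
$C((0,\infty))\cap L^1_{loc}([0,\infty))$.
\end{itemize}
We write $y(\cdot;y_0)\in C([0,\infty);L^2(\Omega))$ for the unique mild
solution of \eqref{eq}.

Our purpose is to determine which observation regions allow a stable recovery of
$y_0$ from finitely many snapshots of the solution.

Without memory, a single snapshot on a small set determines the solution; see
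\cite{AEWZ,Lin}, and \cite{QW} for coupled systems observed at several instants.
With memory, null controllability from a fixed proper region fails for many
kernels \cite{GI,HP,ZG}, including space-dependent ones \cite{SV}. Moving regions
were used in \cite{CZZ} to restore it. For analytic kernels, Wang, Zhang and
Zuazua decomposed the flow of \eqref{eq} in \cite{WZZ1}, and in \cite{WZZ2} they
characterized the space-time measurable sets that give a two-sided observability
inequality. These results on equations with memory involve whole time intervals.

Observation of \eqref{eq} at finitely many instants was introduced by Ma, Wang
and Zhang \cite{MWZ}. This is the work closest to ours, and we know of no later
improvement of its main theorem.

We need some notation and definitions to state the results. The norm and the
inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.
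The Lebesgue measure of $E$ is $|E|$, and $\chi_E$ is its characteristic
function. Let $A=\Delta$, with
\[
D(A)=\{f\in H_0^1(\Omega):\Delta f\in L^2(\Omega)\}\subset H^2_{loc}(\Omega).
\]
Let $0<\lambda_1<\lambda_2\le\lambda_3\le\cdots$ be the eigenvalues of $-A$, and
let $(e_k)_{k\ge1}$ be corresponding orthonormal eigenfunctions, with $e_1>0$.
We put $\|y_0\|_{\mathcal H^{-4}}:=\|A^{-2}y_0\|$. The following notions come from
\cite{MWZ}, except that we allow measurable regions.

\begin{definition}(Sampling observability and backward uniqueness)
A \emph{sampling scheme} consists of instants $0<t_1<\dots<t_m$ and measurable
regions $\omega_1,\dots,\omega_m\subset\Omega$ of positive measure.

$(i)$ The \emph{two-sided sampling observability inequality} holds for the scheme
if there is $C>0$ such that
\begin{equation}\label{obs}
C^{-1}\|y_0\|_{\mathcal H^{-4}}\le\sum_{j=1}^m\|y(t_j;y_0)\|_{L^2(\omega_j)}
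\le C\|y_0\|_{\mathcal H^{-4}}\quad\text{for all }y_0\in L^2(\Omega).
\end{equation}

$(ii)$ \emph{Backward uniqueness} holds at $\{t_j\}_{j=1}^m$ if, for
$y_0\in L^2(\Omega)$,
\begin{equation}\label{bu}
y(t_j;y_0)=0\ \text{in }\Omega\ \text{ for all }j\quad\Longrightarrow\quad y_0=0.
\end{equation}
\end{definition}

\begin{definition}(Geometric conditions)
The \emph{effective region} of a scheme is
$U:=\bigcup_{\{j\,:\,M(t_j)\ne0\}}\omega_j$. The \emph{weak geometric observation
condition} is
\begin{equation}\label{weak}
|\Omega\setminus U|=0.
\end{equation}
The regions \emph{overlap} if $|\omega_i\cap\omega_j|>0$ for some $i\ne j$.
\end{definition}

\begin{remark}
$(i)$ Taking distinct instants is no restriction, since regions observed at the
same instant can be united. Clearly, \eqref{obs} implies \eqref{bu}.

$(ii)$ The main theorem of \cite{MWZ} (Theorem 1.7 there) assumes that
$\partial\Omega$ is $C^2$, that $M\in C^2([0,\infty))$, that the $\omega_j$ are
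relatively open in $\overline\Omega$, and that \eqref{bu} holds. It states that
\begin{equation}\label{old}
U=\overline\Omega\quad\Longrightarrow\quad\eqref{obs}
\quad\Longrightarrow\quad\eqref{weak}.
\end{equation}
Whether \eqref{weak} suffices is left open in \cite[Remarks 2.4 and 3.2]{MWZ}.
\end{remark}

Our first main result gives the optimal condition on the effective region.

\begin{theorem}\label{thm1}
For a nonempty open set $U\subset\Omega$, the following statements are
equivalent:
\begin{itemize}
\item[(i)] The set $U$ is connected and $|\Omega\setminus U|=0$.
\item[(ii)] For every $M$ satisfying $(\mathcal A)$ and every sampling scheme with
open regions and effective region $U$, the backward uniqueness \eqref{bu} implies
the inequality \eqref{obs}.
\end{itemize}
If $(i)$ is false, then $(ii)$ already fails for $M\equiv1$ and some scheme with
$m\le2$.
\end{theorem}

\begin{remark}
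$(i)$ The case $U=\Omega$ contains the first implication in \eqref{old}. The
boundary need not be covered or be regular, and the kernel may be
nondifferentiable, or singular at $0$.

$(ii)$ The unobserved set may contain pieces of hypersurfaces. For example, let
$\Omega$ be a disc, observed on its upper open half at $t_1$ and on its lower open
half at $t_2$. Then \eqref{obs} can fail although \eqref{bu} and \eqref{weak} hold
(see Theorem \ref{thm3}). Now add to one of the halves an arbitrarily small disc
centered on the dividing diameter. Then \eqref{bu} implies \eqref{obs} for every
kernel satisfying $(\mathcal A)$ and $M(t_1)M(t_2)\neq0$.
\end{remark}

For more regular kernels, neither openness nor connectedness is needed. By a
\emph{weight sequence} we mean a sequence $N=(N_k)_{k\ge0}$ with $N_0=1$,
$N_k\ge k!$ and $N_k^2\le N_{k-1}N_{k+1}$ for $k\geq1$. For an interval $I$, the
Denjoy--Carleman class $\CN(I)$ consists of all $f\in C^\infty(I)$ such that, on
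each compact subinterval, $|f^{(k)}|\le L^{k+1}N_k$ for some $L\ge1$ and all
$k\geq0$. The class is \emph{quasi-analytic} if
\begin{equation}\label{qa}
\sum_{k\ge1}N_{k-1}/N_k=\infty.
\end{equation}
The choice $N_k=k!$ satisfies \eqref{qa} and gives the real analytic functions.
Our second main result reads as follows.

\begin{theorem}\label{thm2}
Let $N$ be a weight sequence.
\begin{itemize}
\item[(i)] Suppose that \eqref{qa} holds and that $M\in\CN([0,\infty))$. For every
sampling scheme whose regions overlap, \eqref{obs} holds if and only if
\eqref{bu} and \eqref{weak} hold.
\item[(ii)] Suppose that \eqref{qa} fails and that $\Omega$ is the unit ball of
$\R^n$. Then there are $M\in\CN([0,\infty))$ and a scheme with three open regions,
two of which overlap, such that \eqref{bu} and \eqref{weak} hold but \eqref{obs}
fails.
\end{itemize}
\end{theorem}

The third main result also covers regions that do not overlap.

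\begin{theorem}\label{thm3}
Let $\omega_1,\dots,\omega_m\subset\Omega$ be measurable sets of positive measure
with $|\Omega\setminus\bigcup_j\omega_j|=0$.
\begin{itemize}
\item[(i)] If $M$ is real analytic on $[0,\infty)$ and $M\not\equiv0$, then the
instants for which \eqref{obs} holds form an open subset of full measure of
$\{(t_1,\dots,t_m):0<t_1<\dots<t_m\}$.
\item[(ii)] If $m\ge2$, the regions do not overlap and $M\equiv1$, then there are
instants $0<t_1<\dots<t_m$ for which \eqref{obs} fails, although backward
uniqueness holds at each single $t_j$.
\end{itemize}
\end{theorem}

\begin{remark}
$(i)$ Consider $m\ge2$ measurable regions covering almost all of $\Omega$.
By Theorems \ref{thm2} and \ref{thm3}, overlapping is exactly the condition under
which \eqref{bu} and \eqref{weak} imply \eqref{obs} for all analytic kernels and
all instants.

$(ii)$ The sharpness statements above concern classes of kernels. For an
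individual kernel and scheme outside the sufficient conditions of this paper, we
only have the criterion of Proposition \ref{reduction}. The constant in
\eqref{obs} is obtained by compactness and is not explicit.
\end{remark}

Besides the three theorems, the following points appear to be new:
\begin{itemize}
\item[(i)] If $M(t)\ne0$ and the solution vanishes on an open set at time $t$, then
it is real analytic on that set at every positive time
(Proposition \ref{analytic}).
\item[(ii)] For quasi-analytic kernels, a solution that vanishes on the same set of
positive measure at two instants vanishes in all of $\Omega$ at those instants
(Proposition \ref{twotimes}). This resembles the antilocality property of
\cite{SG}, but here the set need not be open.
\end{itemize}
We also rely on known ideas. The representation of the flow is from \cite{WZZ1}.
The reduction to unique continuation is the compactness-uniqueness argument of
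\cite{BLR}, as used in \cite{MWZ,WZZ2}. Adding a variable to obtain an elliptic
equation is a classical device (see \cite{Lin}). The counterexamples use a
Lyapunov--Schmidt reduction and the moment method of \cite{FR}.

Section \ref{s2} reduces \eqref{obs} to a unique continuation property.
Section \ref{s3} proves this property for connected and for overlapping regions.
Section \ref{s4} constructs the counterexamples, and Section \ref{s5} completes
the proofs of the main results.

\section{Relaxed observability inequality and reduction to uniqueness}\label{s2}

Assumption $(\mathcal A)$ is in force from now on. We write
$(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$, and $M^{*l}$ for the $l$-fold convolution of
$M$. For $z\in\mathbb C$, let $\xi(\cdot,z)$ solve
\[
\partial_t\xi+z\xi+M*\xi=0,\qquad\xi(0,z)=1.
\]
Equivalently, $\xi=e^{-z\cdot}-e^{-z\cdot}*M*\xi$. The $(l+1)$-fold convolution of
$e^{-zs}$ is $s^le^{-zs}/l!$, so iteration gives the formula of
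\cite[Lemma 3.3]{WZZ1}:
\begin{equation}\label{rep}
\xi(t,z)=e^{-zt}+\int_0^tK(t,s)e^{-zs}\,ds,\qquad
K(t,s):=\sum_{l\ge1}\frac{(-s)^l}{l!}M^{*l}(t-s).
\end{equation}
The series converges in $L^1(0,t)$, because
$\|M^{*l}\|_{L^1(0,t)}\le\|M\|_{L^1(0,t)}^l$. The flow of \eqref{eq} is
\[
\Phi(t)y_0:=y(t;y_0)=\sum_{k\geq1}\xi(t,\lambda_k)\langle y_0,e_k\rangle e_k.
\]
For $t>0$, we set
\[
f_t(z):=z^2\xi(t,z),\qquad
F(t)u:=\sum_{k\geq1}f_t(\lambda_k)\langle u,e_k\rangle e_k,
\]
so that $y(t;y_0)=F(t)A^{-2}y_0$. Let
$\Sigma:=\{z\in\mathbb C:|\operatorname{Im}z|\le\operatorname{Re}z\}$.

\begin{lemma}\label{symbol}
For each $t>0$, the function $f_t$ is entire, and $f_t(z)\to-M(t)$ as
$z\to\infty$ in $\Sigma$. In particular, $F(t)$ is bounded on $L^2(\Omega)$ and
$R(t):=F(t)+M(t)I$ is compact.
\end{lemma}

\begin{proof}
By \eqref{rep}, $f_t$ is entire and $K(t,s)=-sM(t-s)+s^2\rho(s)$ with
$\rho\in L^1(0,t)$. On $\Sigma$ we have $|z|^2\le2(\operatorname{Re}z)^2$. Hence
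$z^2s^2e^{-zs}$ is bounded for $z\in\Sigma$ and $s>0$, and tends to $0$ as
$z\to\infty$ for fixed $s$. By dominated convergence, the contribution of $\rho$
to $f_t(z)$ tends to $0$. Moreover, $z^2e^{-zt}\to0$ and
$z^2\int_0^tse^{-zs}ds\to1$. Finally, for $0<\delta<t$,
\[
|z|^2\int_0^ts|e^{-zs}|\,|M(t-s)-M(t)|\,ds
\le2\sup_{0\le s\le\delta}|M(t-s)-M(t)|+C|z|^2e^{-\delta\operatorname{Re}z}.
\]
Letting $z\to\infty$ and then $\delta\to0$ proves the limit. The operator $R(t)$
is diagonal and its eigenvalues tend to $0$, so it is compact.
\end{proof}

To a sampling scheme we attach the space
\[
V:=\{u\in L^2(\Omega):\chi_{\omega_j}F(t_j)u=0\text{ for }j=1,\dots,m\}.
\]
The next proposition adapts the argument of \cite{MWZ} to our assumptions.

\begin{proposition}\label{reduction}
The inequality \eqref{obs} holds if and only if \eqref{weak} holds and $V=\{0\}$.
\end{proposition}

\begin{proof}
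The operators $F(t_j)$ are bounded and the range of $A^{-2}$ is dense. Thus the
upper bound in \eqref{obs} always holds, and the lower bound is equivalent to
\begin{equation}\label{lower}
\|u\|\le C\sum_{j=1}^m\|\chi_{\omega_j}F(t_j)u\|\quad\text{for all }u\in L^2(\Omega).
\end{equation}

Assume \eqref{lower}. Then $V=\{0\}$. If $|\Omega\setminus U|>0$, take an
orthonormal sequence $(u_k)$ vanishing on $U$. For each $j$ we have
$M(t_j)\chi_{\omega_j}u_k=0$, and hence
$\chi_{\omega_j}F(t_j)u_k=\chi_{\omega_j}R(t_j)u_k\to0$. This contradicts
\eqref{lower}.

Conversely, assume \eqref{weak} and $V=\{0\}$. Then
$\sum_j|M(t_j)|\chi_{\omega_j}\ge c>0$ a.e.\ in $\Omega$, which gives the relaxed
inequality
\begin{equation}\label{relaxed}
c\|u\|\le\sum_{j=1}^m\|\chi_{\omega_j}F(t_j)u\|+\sum_{j=1}^m\|R(t_j)u\|.
\end{equation}
If \eqref{lower} failed, there would be unit vectors $u_k\rightharpoonup u$ with
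$\chi_{\omega_j}F(t_j)u_k\to0$ for all $j$. Then $u\in V$, so $u=0$ and
$R(t_j)u_k\to0$. This contradicts \eqref{relaxed}.
\end{proof}

We will often use that a real analytic function on a connected open set is zero
if it vanishes on a subset of positive measure.

\begin{lemma}\label{finite}
Assume \eqref{bu}. If $u\in V$ is a finite linear combination of the $e_k$, then
$u=0$.
\end{lemma}

\begin{proof}
Each $F(t_j)u$ is a finite linear combination of the $e_k$, so it is real
analytic in $\Omega$. It vanishes on $\omega_j$, and therefore in $\Omega$. Now
\eqref{bu}, applied to $y_0=A^2u\in L^2(\Omega)$, gives $u=0$.
\end{proof}

\section{Unique continuation at finitely many time instants}\label{s3}

\subsection{Connected effective regions}

The flow of \eqref{eq} has only a finite smoothing effect in general.
Nevertheless, vanishing at one instant forces analyticity at all the others.

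\begin{proposition}\label{analytic}
Let $t>0$ satisfy $M(t)\ne0$, let $\omega\subset\Omega$ be open, and let
$u\in L^2(\Omega)$. If $F(t)u=0$ a.e.\ in $\omega$, then for every $t'>0$ the
function $F(t')u$ is real analytic in $\omega$.
\end{proposition}

\begin{proof}
Put $v:=F(t)u$. Fix a ball $B_{2\rho}$ of radius $2\rho$ with closure in $\omega$,
and let $B_r$ denote the concentric ball of radius $r$. It suffices to prove
analyticity in $B_\rho$. We work with complex-valued functions and divide the
proof into three steps.

\step{Step 1. We represent $F(t')u$ by a contour integral.}

By Lemma \ref{symbol}, there is $a>0$, different from all $\lambda_k$, such that
$|f_t|\ge|M(t)|/2$ on $a+\Sigma$. Then $g:=f_{t'}/f_t$ is holomorphic near
$a+\Sigma$ and bounded on $a+\Sigma$. The function $F(t')u$ differs from
\[
h:=\sum_{\lambda_k>a}g(\lambda_k)\langle v,e_k\rangle e_k
\]
by a finite linear combination of eigenfunctions. So we need only show that $h$
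is analytic in $B_\rho$.

Let $\Gamma$ be the positively oriented boundary of $a+\Sigma$, and put
$w_z:=(z+A)^{-1}v$ for $z\in\Gamma$. Since $\Gamma$ has positive distance from
$\{\lambda_k\}$, the norm $\|w_z\|$ is bounded on $\Gamma$. Cauchy's formula,
applied to each coefficient, yields
\begin{equation}\label{contour}
e^{\varepsilon A}h=\frac1{2\pi i}\int_\Gamma e^{-\varepsilon z}g(z)w_z\,dz,
\qquad\varepsilon>0.
\end{equation}

\step{Step 2. We show that, with $\gamma:=\rho/(5e)$,}
\begin{equation}\label{decay}
\|w_z\|_{L^2(B_\rho)}\le Ce^{-\gamma|z|^{1/2}},\qquad z\in\Gamma.
\end{equation}

We may assume that $|z|$ is large, so that $|\operatorname{Im}z|\ge|z|/2$. Since
$v=0$ in $B_{2\rho}$, we have $\Delta w_z+zw_z=0$ there. Let $\eta$ be a real
Lipschitz function vanishing outside $B_{2\rho}$, and set
\[
X:=\|\eta w_z\|,\qquad Y:=\|\eta\nabla w_z\|,\qquad Z:=\|w_z\nabla\eta\|.
\]
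Testing the equation with $\eta^2\overline{w_z}$ gives $|zX^2-Y^2|\le2YZ$. The
imaginary part yields $|z|X^2\le4YZ$. Consequently
$Y^2\le|z|X^2+2YZ\le6YZ$, so $Y\le6Z$ and $X\le5|z|^{-1/2}Z$.

Let $d:=5e|z|^{-1/2}$ and $\rho\le r\le2\rho-d$. Choose $\eta=1$ on $B_r$,
$\eta=0$ outside $B_{r+d}$, and $|\nabla\eta|\le1/d$. We obtain
\[
\|w_z\|_{L^2(B_r)}\le e^{-1}\|w_z\|_{L^2(B_{r+d})}.
\]
Applying this $\lfloor\rho/d\rfloor$ times proves \eqref{decay}.

\step{Step 3. We extend $h$ to a harmonic function.}

By \eqref{decay}, the formula
\[
H(\tau):=\frac1{2\pi i}\int_\Gamma g(z)\cosh(\tau\sqrt z)\,w_z|_{B_\rho}\,dz,
\qquad|\tau|<\gamma,
\]
defines a continuous function with values in $L^2(B_\rho)$. Each integrand is
annihilated by $\partial_\tau^2+\Delta$. Hence $H$ is harmonic in
$(-\gamma,\gamma)\times B_\rho$ in the sense of distributions, and so it is real
analytic. Restricting \eqref{contour} to $B_\rho$ and letting $\varepsilon\to0$,
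we find from \eqref{decay} that $h|_{B_\rho}=H(0)$. The proposition follows.
\end{proof}

\begin{proposition}\label{connected}
Let the regions be open, and assume \eqref{bu} and \eqref{weak}. Suppose that, for
some $i$ with $M(t_i)\ne0$, the region $\omega_i$ meets every connected component
of $U$. Then $V=\{0\}$.
\end{proposition}

\begin{proof}
Let $u\in V$. By Proposition \ref{analytic}, $F(t_i)u$ is real analytic in each
$\omega_j$ with $M(t_j)\ne0$, and thus in $U$. It vanishes on a nonempty open
subset of every component of $U$. Hence it vanishes in $U$, and by \eqref{weak},
$F(t_i)u=0$ in $L^2(\Omega)$. Since $f_{t_i}(\lambda_k)\to-M(t_i)\ne0$, the
function $u$ is a finite linear combination of the $e_k$. Lemma \ref{finite} gives
$u=0$.
\end{proof}

\subsection{Overlapping regions}

Let $N$ be a weight sequence. Then $N$ is nondecreasing and
$N_iN_l\le N_{i+l}$. It follows that $\CN(I)$ is an algebra, which contains the
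real analytic functions. We define $\CN(I;L^2(\Omega))$ in the same way as
$\CN(I)$, with norms in place of absolute values. We use the Denjoy--Carleman
theorem in the following form \cite[Theorems 1.3.5 and 1.3.8]{Ho}:
\begin{itemize}
\item[(DC1)] If \eqref{qa} holds, then a function in $\CN(I)$ whose derivatives of
all orders $k\geq0$ vanish at one point of $I$ (possibly an endpoint) is zero.
\item[(DC2)] If \eqref{qa} fails, then every nonempty open interval contains the
compact support of some nonnegative $\phi\in\CN(\R)$ with $\int\phi=1$.
\end{itemize}

The first lemma joins $\Phi(t)v$ to $v$ by a solution of a backward heat equation
whose source is a multiple of $v$.

\begin{lemma}\label{path}
Let $M\in\CN([0,\infty))$, $t>0$ and $v\in L^2(\Omega)$. Define
\[
W_{t,v}(s):=e^{(t-s)A}v+\int_s^tK(t,\sigma)e^{(\sigma-s)A}v\,d\sigma,
\qquad0\le s\le t.
\]
Then the following assertions hold:
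\begin{itemize}
\item[(i)] $K(t,\cdot)\in\CN([0,t])$.
\item[(ii)] $W:=W_{t,v}$ belongs to
$C([0,t];L^2(\Omega))\cap\CN([0,t);L^2(\Omega))$. It satisfies $W(0)=\Phi(t)v$ and
$W(t)=v$. For $0\le s<t$, we have $W(s)\in D(A)$ and
\begin{equation}\label{Weq}
W'(s)+AW(s)=-K(t,s)v.
\end{equation}
\item[(iii)] If $E\subset\Omega$ has positive measure and $\chi_EW=0$ on $[0,t]$,
then $v=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The proof has three steps.

\step{Step 1. We estimate the derivatives of a convolution.}

Let $0\le\delta<t$ and $L\ge1$, and let $\kappa$ satisfy
$|\kappa^{(k)}|\le L^{k+1}N_k$ on $[0,t]$ for all $k$. Let $g$ be a scalar or
$L^2(\Omega)$-valued function, continuous and bounded by $G$ on $[0,t]$. Suppose
that $g$ is smooth on $[\delta,t]$, with $\|g^{(k)}\|\le G(2L)^kN_k$ there. On
$[\delta,t]$, induction gives
\[
(\kappa*g)^{(k)}=\kappa^{(k)}*g+\sum_{i=0}^{k-1}\kappa^{(i)}(0)\,g^{(k-1-i)}.
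\]
The first term is bounded by $tGL^{k+1}N_k$, and the sum by
$GL^kN_k(2^k-1)$. Therefore
\begin{equation}\label{conv}
\|(\kappa*g)^{(k)}\|\le L(t+1)\,G(2L)^kN_k\quad\text{on }[\delta,t].
\end{equation}

\step{Step 2. We prove $(i)$.}

Choose $L\ge1$ with $|M^{(k)}|\le L^{k+1}N_k$ on $[0,t]$, and put $L_1:=L(t+1)$.
By \eqref{conv} with $\delta=0$ and induction on $l$, we have
$|(M^{*l})^{(k)}|\le L_1^l(2L)^kN_k$ on $[0,t]$. So the series in \eqref{rep} may
be differentiated term by term, and
\[
|\partial_s^kK(t,s)|\le\sum_{i=0}^k\binom ki\sum_{l\ge i}
\frac{t^{l-i}}{(l-i)!}L_1^l(2L)^{k-i}N_k=e^{tL_1}(L_1+2L)^kN_k.
\]

\step{Step 3. We prove $(ii)$ and $(iii)$.}

Set $\kappa(r):=K(t,t-r)$ and $g(r):=e^{rA}v$. Then
\begin{equation}\label{volterra}
W(t-r)=g(r)+(\kappa*g)(r),\qquad0\le r\le t.
\end{equation}
This shows that $W$ is continuous and that $W(t)=v$, while $W(0)=\Phi(t)v$ follows
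from \eqref{rep}. We have $\|g^{(k)}(r)\|\le k!\,r^{-k}\|v\|$ and $k!\le N_k$.
Thus, for each $\delta\in(0,t)$, Step 1 applies with $G=\|v\|$ and a sufficiently
large $L$. It gives $W\in\CN([0,t);L^2(\Omega))$. Differentiating the coefficients
of $W$, we find
\[
\lambda_k\langle W(s),e_k\rangle=\langle W'(s)+K(t,s)v,e_k\rangle,\qquad k\ge1.
\]
Hence $W(s)\in D(A)$ and \eqref{Weq} holds.

If $\chi_EW=0$, then \eqref{volterra} gives $\chi_Eg+\kappa*(\chi_Eg)=0$, and
$\chi_Eg=0$ by Gronwall's inequality. The function $e^{tA}v$ is real analytic in
$\Omega$ and vanishes on $E$, so it is zero. Hence $v=0$.
\end{proof}

The second lemma propagates a measurable zero set in time.

\begin{lemma}\label{propagate}
Assume \eqref{qa}. Let $E\subset\Omega$ be measurable, let $I$ be an interval, and
let $h\in C^\infty(I;L^2(\Omega))$ satisfy $\chi_Eh=0$ on $I$. Suppose that
$w\in\CN(I;L^2(\Omega))$ takes values in $D(A)$ and that $w'+Aw=h$ on $I$. If
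$\chi_Ew(s_0)=0$ for some $s_0\in I$, then $\chi_Ew=0$ on $I$.
\end{lemma}

\begin{proof}
The gradient of a function in $W^{1,1}_{loc}(\Omega)$ vanishes a.e.\ on the zero
set of that function \cite[Lemma 7.7]{GT}. Using this twice, we see that
\begin{equation}\label{local}
f\in H^2_{loc}(\Omega),\ \ \chi_Ef=0\quad\Longrightarrow\quad\chi_E\Delta f=0.
\end{equation}
The operator $A$ is closed and $Aw=h-w'$ is smooth. Hence
$w^{(k)}(s_0)\in D(A)\subset H^2_{loc}(\Omega)$ and
\[
w^{(k+1)}(s_0)=h^{(k)}(s_0)-\Delta w^{(k)}(s_0),\qquad k\ge0.
\]
By \eqref{local} and induction, $\chi_Ew^{(k)}(s_0)=0$ for all $k$. It remains to
apply (DC1) to $\langle\chi_Ew(\cdot),\varphi\rangle$ for each
$\varphi\in L^2(\Omega)$.
\end{proof}

\begin{proposition}\label{twotimes}
Assume \eqref{qa} and $M\in\CN([0,\infty))$. Let $0<a<b$, let $E\subset\Omega$ have
positive measure, and let $u\in L^2(\Omega)$. If $F(a)u=F(b)u=0$ a.e.\ in $E$, then
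$F(a)u=F(b)u=0$ in $\Omega$.
\end{proposition}

\begin{proof}
Put $v_a:=F(a)u$ and $v_b:=F(b)u$. We pair each instant with the snapshot taken at
the other one:
\[
w_1:=W_{a,v_b}\ \text{ on }[0,a],\qquad w_2:=W_{b,v_a}\ \text{ on }[0,b].
\]
By \eqref{Weq}, both solve backward heat equations whose sources vanish on $E$.
All operators $\Phi(t)$ and $F(t)$ are diagonal in $(e_k)$, so
\[
w_1(0)=\Phi(a)F(b)u=\Phi(b)F(a)u=w_2(0).
\]
Apply Lemma \ref{propagate} to $w_2-w_1$ on $[0,a)$, with $s_0=0$. Together with
continuity at $s=a$, this gives
\begin{equation}\label{equal}
\chi_Ew_1=\chi_Ew_2\quad\text{on }[0,a].
\end{equation}
In particular, $\chi_Ew_2(a)=\chi_Ew_1(a)=\chi_Ev_b=0$. Since $a<b$, we may now
apply Lemma \ref{propagate} to $w_2$ on $[0,b)$, with $s_0=a$. We obtain
$\chi_Ew_2=0$ on $[0,b]$, and then $\chi_Ew_1=0$ on $[0,a]$ by \eqref{equal}.
Lemma \ref{path}$(iii)$ yields $v_a=v_b=0$.
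\end{proof}

\begin{remark}
One instant is not enough. If $M(a)\ne0$, the range of $F(a)$ has finite
codimension. So it contains nonzero functions vanishing on $E$ whenever
$|\Omega\setminus E|>0$.
\end{remark}

\begin{proposition}\label{overlap}
Assume \eqref{qa} and $M\in\CN([0,\infty))$. If the regions overlap and \eqref{bu}
holds, then $V=\{0\}$.
\end{proposition}

\begin{proof}
Let $u\in V$, and choose $i<j$ with $|\omega_i\cap\omega_j|>0$. By Proposition
\ref{twotimes}, $F(t_i)u=0$. By Lemma \ref{path}$(i)$ and (DC1), either
$K(t_i,\cdot)\equiv0$, or $K(t_i,s)=cs^l+O(s^{l+1})$ for some $c\ne0$ and some
integer $l\geq0$. In view of \eqref{rep}, either
$\xi(t_i,\lambda)=e^{-\lambda t_i}$, or
$\lambda^{l+1}\xi(t_i,\lambda)\to c\,l!$ as $\lambda\to+\infty$. In both cases
$f_{t_i}(\lambda_k)\ne0$ for large $k$. Thus $u$ is a finite linear combination of
the $e_k$, and Lemma \ref{finite} gives $u=0$.
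\end{proof}

\section{Failure of unique continuation}\label{s4}

\subsection{Regions that do not overlap}

We first record how $F(t)$ depends on $t$. In the next lemma, $L^2(\Omega)$ is
complexified.

\begin{lemma}\label{holo}
Let $M$ be real analytic on $[0,\infty)$ and let $T>0$. There is a convex open set
$\mathcal O\subset\mathbb C$ containing $(0,T]$ to which $M$ and $F$ extend
holomorphically, the latter in operator norm. The operator $F(t)+M(t)I$ is compact
for all $t\in\mathcal O$.
\end{lemma}

\begin{proof}
The kernel $M$ has a bounded holomorphic extension to a bounded open rectangle
$\mathcal O_0\supset[0,T]$. As in \cite[Proposition 2.3]{WZZ1}, the formula
\[
M^{*l}(t)=t\int_0^1M((1-\theta)t)\,M^{*(l-1)}(\theta t)\,d\theta
\]
extends $M^{*l}$ holomorphically to $\mathcal O_0$, with $|M^{*l}|\le L^l$ for
some $L$. Hence, for $0\le\theta\le1$, the function $t\mapsto K(t,\theta t)$ is
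holomorphic in $\mathcal O_0$, and $|K(t,\theta t)|\le C\theta$. On
$\mathcal O:=\mathcal O_0\cap\{\operatorname{Re}t>0\}$, the function
\[
f_t(\lambda)=\lambda^2e^{-\lambda t}
+\lambda^2t\int_0^1K(t,\theta t)e^{-\lambda\theta t}\,d\theta
\]
is therefore holomorphic in $t$ and bounded by $C(\operatorname{Re}t)^{-2}$,
uniformly in $\lambda>0$. So $F$ is locally bounded and has holomorphic matrix
coefficients, which implies that it is holomorphic in norm. The image of
$F(t)+M(t)I$ in the quotient by the compact operators is holomorphic. It vanishes
on $(0,T]$ by Lemma \ref{symbol}, and hence on $\mathcal O$.
\end{proof}

\begin{proposition}\label{counter1}
Let $M\equiv1$ and $m\ge2$. Let $\omega_1,\dots,\omega_m$ be measurable sets of
positive measure with $\sum_j\chi_{\omega_j}=1$ a.e.\ in $\Omega$. Then there are
$0<t_1<\dots<t_m$ such that every $\Phi(t_j)$ is injective and $V\ne\{0\}$.
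\end{proposition}

\begin{proof}
We proceed in three steps.

\step{Step 1. We locate the first zeros of $\xi(\cdot,\lambda_k)$.}

Fix $\lambda>0$ and put $p(t):=\int_0^t\xi(s,\lambda)ds$. Then $p'=\xi$ and
$\xi'=-\lambda\xi-p$, with $(\xi,p)=(1,0)$ at $t=0$. In polar coordinates
$(\xi,p)=r(\cos\theta,\sin\theta)$, we have $r>0$ and
\[
\theta'=1+\lambda\sin\theta\cos\theta,\qquad\theta(0)=0.
\]
The first zero of $\xi(\cdot,\lambda)$ is therefore
\[
\tau(\lambda)=\int_0^{\pi/2}\frac{d\theta}{1+\lambda\sin\theta\cos\theta}<\frac\pi2.
\]
It is strictly decreasing in $\lambda$. It is a simple zero, because
$\xi'=-r$ there. Since $\theta'=1$ when $\theta=\pi/2$, and $\theta'\le1$ when
$\theta\in[\pi/2,\pi]$, there is no other zero in $(0,\pi/2)$.

Set $\tau:=\tau(\lambda_1)$ and $J:=(\tau(\lambda_2),\pi/2)$. Then $\tau\in J$, and
$\Phi(t)$ is injective for $t\in J\setminus\{\tau\}$. Moreover,
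\[
F(\tau)e_1=0,\qquad F'(\tau)e_1=\beta e_1\ \text{ with }\beta\ne0,\qquad
f_\tau(\lambda_k)\ne0\ \text{ for }k\ge2.
\]

\step{Step 2. We reduce the problem to a scalar equation.}

Let $P$ be the orthogonal projection onto $\R e_1$. By Step 1 and Lemma
\ref{symbol}, $F(\tau)+P$ is invertible. For $\bt=(t_1,\dots,t_m)$, put
\[
S(\bt):=\sum_{j=1}^m\chi_{\omega_j}F(t_j).
\]
At $\bt^0:=(\tau,\dots,\tau)$ we have $S(\bt^0)=F(\tau)$. By Lemma \ref{holo},
\[
u(\bt):=(S(\bt)+P)^{-1}e_1\neq0
\]
is well defined and continuous near $\bt^0$, and $u(\bt^0)=e_1$. Since
$S(\bt)u(\bt)=e_1-Pu(\bt)$, we have $S(\bt)u(\bt)=d(\bt)e_1$ for a continuous real
function $d$. The operator $F(\tau)$ is self-adjoint and annihilates $e_1$, so
\begin{equation}\label{scalar}
d(\bt)=\big\langle(S(\bt)-F(\tau))u(\bt),e_1\big\rangle
=\beta\sum_{j=1}^mp_j(t_j-\tau)+o(|\bt-\bt^0|).
\end{equation}
Here $p_j:=\|\chi_{\omega_j}e_1\|^2>0$ and $\sum_jp_j=1$.

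\step{Step 3. We find a zero of $d$.}

Let $a_j:=j$ for $j\ge2$, and define $a_1<0$ by $\sum_jp_ja_j=0$. Put
$\delta:=\min\{1,|a_1|\}/2$ and
\[
t_j:=\tau+\varepsilon(a_j+\sigma),\qquad|\sigma|\le\delta.
\]
For small $\varepsilon>0$, these instants are strictly increasing in $j$ and lie
in $J\setminus\{\tau\}$. By \eqref{scalar},
$d(\bt)=\beta\varepsilon\sigma+o(\varepsilon)$ uniformly in $\sigma$. So, for small
$\varepsilon$, the values of $d$ at $\sigma=\pm\delta$ have opposite signs, and
$d(\bt)=0$ for some $\sigma$. For this $\bt$ and every $j$,
\[
\chi_{\omega_j}F(t_j)u(\bt)=\chi_{\omega_j}S(\bt)u(\bt)=0.
\]
Thus $u(\bt)\in V\setminus\{0\}$.
\end{proof}

\subsection{Kernels that are not quasi-analytic}

We use the following theorem of Fattorini and Russell \cite{FR}. Suppose that
\begin{equation}\label{gap}
0<\mu_1<\mu_2<\cdots,\qquad\inf_k(\mu_{k+1}-\mu_k)>0,\qquad\sum_k\mu_k^{-1}<\infty.
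\end{equation}
Then, for any $T,\varepsilon>0$, there are $C>0$ and functions $q_k\in L^2(0,T)$
with
\begin{equation}\label{bio}
\int_0^Tq_k(s)e^{-\mu_ls}ds=\delta_{kl},\qquad
\|q_k\|_{L^2(0,T)}\le Ce^{\varepsilon\mu_k}.
\end{equation}

\begin{proposition}\label{counter2}
Let $N$ be a weight sequence for which \eqref{qa} fails, and let $\Omega$ be the
unit ball. Let $r\in(0,1)$ be determined by $\int_{|x|<r}e_1^2\,dx=1/2$, and take
\[
(t_1,t_2,t_3)=(5,6,7),\qquad\omega_1=\omega_2=\{r<|x|<1\},\qquad\omega_3=\{|x|<r\}.
\]
Then there is $M\in\CN([0,\infty))$ such that $M(t_j)=-1$ for $j=1,2,3$, the
operator $\Phi(t_1)$ is injective, and $V\ne\{0\}$.
\end{proposition}

\begin{proof}
The radial functions (the even ones, if $n=1$) form a closed subspace of
$L^2(\Omega)$ spanned by radial eigenfunctions. Their eigenvalues
$\lambda_1=\mu_1<\mu_2<\cdots$ are the squares of the positive zeros of the Bessel
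function $J_{n/2-1}$. Thus $\sqrt{\mu_{k+1}}-\sqrt{\mu_k}\to\pi$, and \eqref{gap}
holds. The rest of the proof has three steps.

\step{Step 1. We solve a moment problem in $\CN$.}

Let $d_k=O(e^{-\mu_k/2})$ be real numbers. We claim that there is
$\psi\in\CN(\R)$, compactly supported in $(0,1/4)$, such that
\begin{equation}\label{moment}
\int_0^{1/4}s\,\psi(s)e^{-\mu_ks}ds=d_k,\qquad k\ge1.
\end{equation}
Take $\phi$ as in (DC2), supported in $(0,1/8)$. Then
$c_k:=\int\phi(s)e^{-\mu_ks}ds\ge e^{-\mu_k/8}$. Take $(q_k)$ as in \eqref{bio},
with $T=\varepsilon=1/8$. The series $q:=\sum_kd_kc_k^{-1}q_k$ converges in
$L^2(0,1/8)$, since its terms have norms $O(e^{-\mu_k/4})$. Extend $q$ by zero.
Then $\phi*q$ belongs to $\CN(\R)$, has compact support in $(0,1/4)$, and
satisfies $\int(\phi*q)(s)e^{-\mu_ks}ds=d_k$. So $\psi(s):=(\phi*q)(s)/s$ has the
required properties.

\step{Step 2. We construct the kernel.}

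Write $\xi_M$ to indicate the dependence on the kernel. If $M=0$ on $[0,4]$, then
$M^{*l}=0$ on $[0,8]$ for $l\ge2$, and \eqref{rep} becomes
\begin{equation}\label{linear}
\xi_M(t,\lambda)=e^{-\lambda t}-\int_0^tsM(t-s)e^{-\lambda s}ds,\qquad t\le8.
\end{equation}
If, in addition, $M=-1$ on $[t-1/2,t]$, then
\begin{equation}\label{asym}
\xi_M(t,\mu_k)=\mu_k^{-2}+O(e^{-\mu_k/2}).
\end{equation}
By integrating a function from (DC2), we obtain $M_1\in\CN([0,\infty))$ with
$M_1\le0$, $M_1=0$ on $[0,4]$ and $M_1=-1$ on $[9/2,\infty)$. Put
\[
b_k:=\xi_{M_1}(t_1,\mu_k),\qquad b_{2,k}:=b_k\ \ (k\ge1),\qquad
b_{3,1}:=-b_1,\qquad b_{3,k}:=b_k\ \ (k\ge2).
\]
We define $M_2$ and $M_3$ in turn. Let $j\in\{2,3\}$, and suppose that $M_{j-1}=0$
on $[0,4]$ and $M_{j-1}=-1$ on $[t_j-1/2,\infty)$. By \eqref{asym},
\[
d_k:=\xi_{M_{j-1}}(t_j,\mu_k)-b_{j,k}=O(e^{-\mu_k/2}).
\]
Take $\psi$ from Step 1 and set $M_j(t):=M_{j-1}(t)+\psi(t_j-t)$. This changes the
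kernel only in $(t_j-1/4,t_j)$. So the values of $\xi$ at the earlier instants are
unchanged, and the construction can be continued. By \eqref{linear} and
\eqref{moment}, $\xi_{M_j}(t_j,\mu_k)=b_{j,k}$.

Let $M:=M_3$. Then $M(t_j)=-1$ for all $j$, and on radial functions
\begin{equation}\label{ident}
F(t_2)=F(t_1),\qquad F(t_3)=(I-2P)F(t_1),
\end{equation}
where $P$ is again the orthogonal projection onto $\R e_1$.

\step{Step 3. We exhibit a nonzero element of $V$.}

Since $M\le0$ on $[0,t_1]$, formula \eqref{linear} shows that
$\xi_M(t_1,\lambda)>0$ for all $\lambda>0$. Hence $\Phi(t_1)$ is injective and, by
Lemma \ref{symbol}, $F(t_1)$ is invertible. Put $v:=\chi_{\omega_3}e_1$ and
$u:=F(t_1)^{-1}v$. Both functions are radial and nonzero, and $Pv=e_1/2$. By
\eqref{ident},
\[
F(t_1)u=F(t_2)u=v,\qquad F(t_3)u=v-e_1.
\]
The first function vanishes on $\omega_1=\omega_2$, and the second on $\omega_3$.
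Thus $u\in V$.
\end{proof}

\section{Proofs of the main results}\label{s5}

\begin{proof}[Proof of Theorem \ref{thm1}]
We treat the two implications separately.

\step{Step 1. We show that $(i)$ implies $(ii)$.}

Since $U$ is nonempty, some $i$ satisfies $M(t_i)\ne0$. The region $\omega_i$ meets
the only component of $U$. If \eqref{bu} holds, Proposition \ref{connected} gives
$V=\{0\}$, and Proposition \ref{reduction} gives \eqref{obs}.

\step{Step 2. We show that $(ii)$ fails for $M\equiv1$ when $(i)$ is false.}

Suppose first that $|\Omega\setminus U|>0$. Take $m=1$ and $\omega_1=U$, and choose
$t_1$ with $\Phi(t_1)$ injective, as in Step 1 of the proof of Proposition
\ref{counter1}. Then \eqref{bu} holds, while \eqref{obs} fails by Proposition
\ref{reduction}.

Suppose next that $|\Omega\setminus U|=0$ and that $U$ is disconnected. Then $U$ is
the union of two disjoint nonempty open sets $\omega_1$ and $\omega_2$. Proposition
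\ref{counter1} provides $t_1<t_2$ such that \eqref{bu} holds and $V\ne\{0\}$. Again
\eqref{obs} fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
In $(i)$, the inequality \eqref{obs} implies \eqref{bu} directly, and it implies
\eqref{weak} by Proposition \ref{reduction}. The converse follows from
Propositions \ref{overlap} and \ref{reduction}. Statement $(ii)$ follows from
Propositions \ref{counter2} and \ref{reduction}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Statement $(ii)$ follows from Propositions \ref{counter1} and \ref{reduction}. We
turn to $(i)$. By Lemma \ref{holo}, $F$ is norm continuous, so the set of instants
satisfying \eqref{lower} is open. It remains to fix $T>0$ and prove \eqref{lower}
for almost every $\bt\in(0,T)^m$. We do this in two steps.

\step{Step 1. We introduce a holomorphic Fredholm family.}

Let $\mathcal O$ be as in Lemma \ref{holo}, and put
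$\mathcal D:=\{t\in\mathcal O:M(t)\ne0\}$. The zeros of $M$ are isolated, so
$\mathcal D$ is connected and contains almost all of $(0,T)$. With
$\omega_j':=\omega_j\setminus\bigcup_{i<j}\omega_i$, define
\[
S(\bt):=\sum_{j=1}^m\chi_{\omega_j'}F(t_j),\qquad\bt\in\mathcal D^m.
\]
This family is holomorphic. Each $S(\bt)$ is a compact perturbation of the
invertible multiplication by $-\sum_jM(t_j)\chi_{\omega_j'}$, so it is Fredholm of
index zero. If $\bt\in(0,T)^m$ and $S(\bt)$ is invertible, then \eqref{lower}
holds. Let
\[
\mathcal Z:=\{\bt\in\mathcal D^m:S(\bt)\text{ is not invertible}\}.
\]

Each $\xi(\cdot,\lambda_k)$ is analytic on $(0,T)$ and tends to $1$ at $0$, so it
has at most countably many zeros there. Choose $t\in\mathcal D\cap(0,T)$ outside
all these zero sets. Then $S(t,\dots,t)=F(t)$ is injective, and hence invertible.
Thus $\mathcal Z\ne\mathcal D^m$.

\step{Step 2. We show that $\mathcal Z\cap\R^m$ has measure zero.}

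Given $\bt^0\in\mathcal D^m$, choose an operator $Q$ of finite rank such that
$S(\bt^0)+Q$ is invertible. On a polydisc centered at $\bt^0$, we have
\[
S(\bt)=\big(I-Q(S(\bt)+Q)^{-1}\big)(S(\bt)+Q).
\]
On this polydisc, $\mathcal Z$ is therefore the zero set of the holomorphic
function
\[
\bt\mapsto\det\Big(\big(I-Q(S(\bt)+Q)^{-1}\big)\big|_{\operatorname{ran}Q}\Big).
\]
By the identity theorem, the interior of $\mathcal Z$ is closed in the connected
set $\mathcal D^m$. By Step 1, this interior is empty, so none of these
determinants vanishes identically. When $\bt^0$ is real, the restriction of the
determinant to the real points of the polydisc is then a nonzero real analytic
function, and its zero set has measure zero. Countably many such polydiscs cover
$\mathcal D^m\cap\R^m$, which finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability
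inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16 (2014), 2433--2475.

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for
the observation, control, and stabilization of waves from the boundary,
\emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.

\bibitem{CZZ} F. W. Chaves-Silva, X. Zhang and E. Zuazua, Controllability of
evolution equations with memory, \emph{SIAM J. Control Optim.} 55 (2017),
2437--2459.

\bibitem{FR} H. O. Fattorini and D. L. Russell, Uniform bounds on biorthogonal
functions for real exponentials with an application to the control theory of
parabolic equations, \emph{Quart. Appl. Math.} 32 (1974), 45--69.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential
Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{GI} S. Guerrero and O. Yu. Imanuvilov, Remarks on non controllability of
the heat equation with memory, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013),
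288--300.

\bibitem{HP} A. Halanay and L. Pandolfi, Lack of controllability of the heat
equation with memory, \emph{Systems Control Lett.} 61 (2012), 999--1002.

\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential
Operators I}, 2nd ed., Springer, 1990.

\bibitem{Lin} F.-H. Lin, A uniqueness theorem for parabolic equations,
\emph{Comm. Pure Appl. Math.} 43 (1990), 127--136.

\bibitem{MWZ} L. Ma, G. Wang and Y. Zhang, Sampling observability for heat
equations with memory, arXiv:2411.14382 (2024).

\bibitem{QW} S. Qin and G. Wang, Controllability of impulse controlled systems of
heat equations coupled by constant matrices, \emph{J. Differential Equations} 263
(2017), 6456--6493.

\bibitem{SG} I. E. Segal and R. W. Goodman, Anti-locality of certain
Lorentz-invariant operators, \emph{J. Math. Mech.} 14 (1965), 629--638.

\bibitem{SV} D. A. Souza and R. Vanlaere, Lack of null-controllability and of
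regularizing effect for the heat equation with space-dependent memory,
arXiv:2612.26463 (2026).

\bibitem{WZZ1} G. Wang, Y. Zhang and E. Zuazua, Flow decomposition for heat
equations with memory, \emph{J. Math. Pures Appl.} 158 (2022), 183--215.

\bibitem{WZZ2} G. Wang, Y. Zhang and E. Zuazua, Observability for heat equations
with time-dependent analytic memory, \emph{Arch. Ration. Mech. Anal.} 248 (2024),
Paper No. 115.

\bibitem{ZG} X. Zhou and H. Gao, Interior approximate and null controllability of
the heat equation with memory, \emph{Comput. Math. Appl.} 67 (2014), 602--613.

\end{thebibliography}

\end{document}
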